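\documentclass[10pt,fleqn]{article}
\usepackage[includeheadfoot]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algo}{Algorithm}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Add}{\textsc{Add}}
\newcommand{\Comp}{\textsc{Compress}}

\title{{\sc\large TECHNICAL REPORT}\\\vspace{20pt}
Subquadratic determination of optimal control strategies for a fixed job sequence with nonconvex piecewise linear costs and controllable processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed sequence of jobs is executed on a single machine. Completion costs are arbitrary piecewise linear functions, processing times are controllable at a convex piecewise linear cost, and data and times are integer. With $N$ linear pieces in the input, one cost-to-go can have $\Omega(N^2)$ pieces, and the known dynamic programs take cubic time. It is shown that an exact optimal feedback strategy for all stages can nevertheless be built, in implicit form, in time $\Ot(N^{3/2})$. The time is $\Ot(N\min\{K,\sqrt N\})$ if the completion costs are nondecreasing and there are $K$ distinct unit compression costs, hence nearly linear for a fixed number of job classes. Here $\Ot$ hides powers of the logarithms of $N$ and of the largest input number. A reduction from triangle detection shows that these exponents are optimal for combinatorial algorithms, under the combinatorial Boolean matrix multiplication hypothesis.
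\end{abstract}

\section{Introduction}

In~\cite{AGM}, single machine scheduling with controllable processing times is solved in closed loop: the decisions are given as functions of the current time, so that they remain available after a breakdown. The approach is extended in~\cite{G1} by means of the lemmas of~\cite{G2}. The central ones describe the map
\[
f\ \longmapsto\ h(t)=\min_{x_1\le x\le x_2}\{f(t+x)+\nu(x_2-x)\}
\]
for a nondecreasing piecewise linear function $f$ which need not be convex. Dynamic programming alternates this map with the addition of job costs. The subject of this report is the computational cost of that recursion. The order of the jobs is fixed, and nonconvexity is admitted in every job cost. The choice of the next job class, which is also treated in~\cite{G1,G2}, is not considered.

The resulting problem is the timing problem with general completion costs and convex duration costs. It was solved by dynamic programming by Sourd~\cite{S} and by Hashimoto, Ibaraki, Imahori and Yagiura~\cite{H}, and it becomes NP-hard if the duration costs are nonconvex as well; see the survey~\cite{V}. These algorithms list the pieces of every cost-to-go. Their worst-case time is cubic in the number $N$ of input pieces, and no better published bound is known to the author. Faster methods exist for special cases. Earliness--tardiness costs with a common weight take time $O(N\log N)$~\cite{GTW}, and nonconvex costs coupled by total variation take time $O(N^2)$ in~\cite{KPR}. The closest data structure is that of Boneh, Golan, Mozes and Weimann~\cite{BGMW}. In polylogarithmic amortized time it adds a linear function on a range, or performs the above map with \emph{no bound} on the amount of compression. In that case the number of pieces stays linear. With bounded compression it becomes quadratic.

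The following results are proved for integer data and times. The number of distinct unit compression costs is denoted by $K$; in the model of~\cite{G2} it is at most the number of job classes.
\begin{itemize}
\item A complete optimal feedback strategy can be built deterministically in time $\Ot(NT)$, after which any decision is obtained in time $\Ot(T)$. Here $T=\sqrt N$ in general, and $T=\min\{K,\sqrt N\}$ for nondecreasing completion costs (theorem~\ref{th:main}). Listing the costs-to-go takes time $\Omega(N^3)$ even when $K=1$.
\item For any fixed $0<\gamma\le1/2$, a polynomial improvement of this bound for $K\le N^\gamma$, even for a single start time, would give a truly subcubic algorithm for triangle detection (theorem~\ref{th:lower}). This is a conditional barrier, and it does not exclude gains from fast matrix multiplication.
\end{itemize}

The cost-to-go is divided into $O(N)$ convex parts which are never written down. The difficulty is to notice when a part is overrun by its neighbors. It is shown that the survival of each part can be certified by two numbers which only decrease, and that a suitable choice of these certificates keeps their total number nearly linear. The use of certificates follows kinetic data structures~\cite{BGH}, and the moving points used below are discrete analogues of the characteristics of a conservation law~\cite{D}. Lemma~\ref{lem:K} uses the counting protocol of~\cite{CMY}.

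Section~\ref{sec:def} contains the definitions, and section~\ref{sec:lem} the lemmas with their proofs. Two examples follow in section~\ref{sec:ex}. The two theorems are proved in sections~\ref{sec:app} and~\ref{sec:low}.

\section{Definitions}\label{sec:def}

\begin{definition}\label{def:problem}
Jobs $1,\dots,n$ are executed in this order from time $t_0$. Job $i$ has an integer duration $pt_i\in[pt_i^-,pt_i^+]$, is completed at $t_i=t_{i-1}+pt_i$, and costs $g_i(pt_i)+f_i(t_i)$. Each of $f_i$ and $g_i$ is given by a partition of its integer domain into intervals, with an affine function on each. The $g_i$ are convex. The $f_i$ are arbitrary and may jump. All endpoints and coefficients are integers of absolute value at most $U$. The total number of pieces is $N$, and the $g_i$ have at most $K\ge1$ distinct slopes altogether. The costs-to-go are $J_n=0$ and
\begin{equation}\label{eq:dp}
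J_{i-1}(t)=\min_{pt}\{g_i(pt)+f_i(t+pt)+J_i(t+pt)\}.
\end{equation}
The notation $\Ot$ hides a fixed power of $\log(NU)$.
\end{definition}

Setup times are constant parts of the durations, and multiple time windows can be imposed by large penalties. If the costs are continuous with integer breakpoints and $t_0$ is integer, real durations give no better optimum. Indeed, fixing one piece of every function leaves a linear program with integer difference constraints.

\begin{definition}\label{def:op}
A function $F:\Z\to\Z\cup\{+\infty\}$ is initially finite at one point. It undergoes $N$ \emph{operations}, with integer parameters bounded by $U$, of two kinds:
\begin{itemize}
\item $\Add(p,q,a,b)$ adds $ax+b$ to $F(x)$ on an interval $[p,q]$ where $F$ is finite;
\item $\Comp(\nu,u)$ replaces $F(x)$ by $\min_{0\le z\le u}\{F(x-z)+\nu z\}$.
\end{itemize}
The second operation is the composition of $u$ \emph{steps} of slope $\nu$,
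\begin{equation}\label{eq:step}
F'(x)=\min\{F(x),\,F(x-1)+\nu\}.
\end{equation}
A prime always denotes the situation after a step. Let $M=NU+1$. If the $j$-th step of the whole process has slope $\nu$, its \emph{key} is $\kappa=\nu+j/M$. An \emph{instant} is any moment between steps or additions.
\end{definition}

Steps are a tool of the analysis, and the algorithm does not execute them one by one. The domain of $F$, where it is finite, is always an interval. Let $\Delta F(x)=F(x)-F(x-1)$.

\begin{definition}
The domain of $F$ is partitioned into intervals called \emph{cells}; initially there is one. In a step, a cell $[l,r]$ becomes $[l',r']$, where
\begin{equation}\label{eq:cell}
l'=\begin{cases}l+1&\Delta F(l)>\nu\\ l&\text{otherwise}\end{cases}
\qquad
r'=\begin{cases}r+1&\Delta F(r+1)>\nu\\ r&\text{otherwise.}\end{cases}
\end{equation}
These intervals partition the new domain. A cell \emph{vanishes} if $l'>r'$. Just before $\Add(p,q,a,b)$, each cell containing one of $p-1,p,q,q+1$ is \emph{retired} and replaced by its \emph{children}: a singleton for each of these points, and the maximal intervals which remain. The cells inside $[p,q]$ then \emph{receive} the addition. In total $O(N)$ cells are created.
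\end{definition}

\begin{definition}
An \emph{arc} is given by a point $(x_0,y_0)\in\Z^2$ and keys $\kappa_1<\dots<\kappa_h$, whose fractional parts are those of distinct past steps. It is the convex function
\[
\varphi(x_0+i)=y_0+\lfloor\kappa_1\rfloor+\dots+\lfloor\kappa_i\rfloor\qquad(0\le i\le h),
\]
equal to $+\infty$ elsewhere. For each \emph{label} $s\in\frac1M\Z$ the arc has a \emph{particle} $(x,y,s)$, where $x=x_0+|\{i:\kappa_i\le s\}|$ and $y=\varphi(x)$.
\end{definition}

Applying~\eqref{eq:step} to an arc inserts the key of the step into its list. Adding $ax+b$ increases all its keys by $a$. Hence the particles of an arc evolve independently of one another, by the rules
\begin{equation}\label{eq:part}
\begin{array}{ll}
\text{step:}&(x,y,s)\to(x+1,\,y+\nu,\,s)\ \text{ if }\kappa\le s,\ \text{ no change otherwise;}\\[2pt]
\text{addition:}&(x,y,s)\to(x,\,y+ax+b,\,s+a).
\end{array}
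\end{equation}
The position of a particle is nondecreasing in its label, and every point of the domain is occupied. The restriction of an arc to a subinterval is an arc. Its particles are obtained by moving each particle to the nearest point of the subinterval.

\begin{definition}
An arc \emph{attached} to a cell undergoes all steps, and all additions received by that cell, the latter being applied on the whole of $\Z$. It \emph{fits} the cell $[l,r]$ if it equals $F$ on $[l,r]$ and is at least $F$ at $l-1$ and $r+1$. The following arcs are used.
\begin{itemize}
\item Each cell has a \emph{fan}. The initial cell and the singletons created at $p-1,p,q,q+1$ get a newborn fan, consisting of the point $(x,F(x))$ and no keys. Other children inherit a copy of the fan of their parent.
\item When two cells $A<B$ have become adjacent, after a step or after an addition, a \emph{boundary} is created. It consists of the restrictions $\alpha$ and $\beta$ of their fans to $A$ and $B$ at that instant, attached to $A$ and $B$ respectively. It exists until one of the two cells vanishes or is retired.
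\end{itemize}
\end{definition}

While a boundary exists, its two cells receive the same additions, since otherwise both would have been retired. Fix an integer $W$, polynomial in $N$ and $U$, which exceeds in absolute value all keys, all finite values of these arcs, and the sum of $|a|$ over all additions.

\begin{definition}
A \emph{probe} of a cell $D$ is a particle $(x,y,s)$ of its fan, chosen with $x\in D$. Consider a boundary of $D$, and let $\psi$ be its arc attached to the \emph{other} cell. A \emph{guard} for this probe and this boundary is an integer $\theta$, which is increased by $a$ whenever $D$ receives an addition. Its \emph{margin} is
\begin{equation}\label{eq:margin}
\sigma(\theta)=\min_z\{\psi(z)+\theta(x-z)\}-y-\eta ,
\end{equation}
where $\eta=0$ for the left boundary and $\eta=1$ for the right one. The guard \emph{expires} when its margin becomes negative.
\end{definition}

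\begin{definition}
Two primitives are used.
\begin{itemize}
\item A \emph{trace} receives a cell, two past or present instants, and a triple $(x,y,s)$. It applies~\eqref{eq:part} between the two instants, with the additions received by the cell and its ancestors.
\item The \emph{monitor} holds the guards, with their data $(s,\theta,\sigma)$, in the order of their cells. It can insert or delete a guard, and add an integer to $s$ and $\theta$ for a contiguous range of guards. It can also \emph{run} a given number of steps of a given slope. It then stops early after the first step in which some guards expire, and reports them.
\end{itemize}
\end{definition}

\section{Lemmas}\label{sec:lem}

\begin{lemma}\label{lem:fit}
An attached arc which fits a cell continues to fit it while the cell exists. During this time, a particle of the arc which is outside the cell never enters it. Moreover, every cell is fitted by its fan and by the boundary arcs attached to it.
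\end{lemma}

\begin{proof}
Let $\varphi$ fit $[l,r]$, so that $\Delta\varphi(l)\le\Delta F(l)$ and $\Delta\varphi(r+1)\ge\Delta F(r+1)$. Consider a step. Clearly $\varphi'=F'$ on $[l+1,r]$, and $\varphi'\ge F'$ at $l$ and $r+1$. This is all that is needed at the left end if $l'=l+1$, and at the right end if $r'=r$. If $l'=l$, then $\Delta\varphi(l)\le\nu$, and convexity gives
\[
\varphi'(l)=\varphi(l)=F'(l),\qquad \varphi'(l-1)=\varphi(l-1)\ge F(l-1)\ge F'(l-1).
\]
If $r'=r+1$, then $\Delta\varphi(r+1)>\nu$, and convexity gives
\[
\varphi'(r+1)=\varphi(r)+\nu=F'(r+1),\qquad \varphi'(r+2)=\varphi(r+1)+\nu\ge F'(r+2).
\]
Thus the fit is preserved.

A particle could enter the cell in only two ways. The first is by moving from $l-1$ to $l$ while $l'=l$. Its label is then less than the key of the increment $\Delta\varphi(l)\le\nu$. That key is less than $\kappa$, because its fractional part is smaller, so the particle does not move. The second is by staying at $r+1$ while $r'=r+1$. Its label is then at least the key of the increment $\Delta\varphi(r+1)>\nu$. That key exceeds $\kappa$, so the particle does move.

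If an addition does not retire $[l,r]$, then $[l-1,r+1]$ lies entirely inside or entirely outside $[p,q]$, and the fit is preserved. Finally, a child is fitted by the fan of its parent when it is created. Newborn fans and new boundary arcs fit because they are infinite outside their cells.
\end{proof}

\begin{lemma}\label{lem:bd}
Let $(\alpha,\beta)$ be the boundary between cells $A<B$. At any instant of its existence, let $c=\max A$, and let $I$ be the interval on which $\min\{\alpha,\beta\}$ is finite. Then
\begin{equation}\label{eq:cross}
\alpha(x)<\beta(x)\ \text{ for }x\in I,\ x\le c;\qquad \beta(x)\le\alpha(x)\ \text{ for }x>c.
\end{equation}
Given the ordered list of cells and boundaries at an instant, with $O(1)$ numbers stored for each, $\Ot(1)$ traces suffice to find the endpoints of a cell, the cell containing a point $x$, and $F(x)$.
\end{lemma}

\begin{proof}
Property~\eqref{eq:cross} holds when the boundary is created, and additions do not affect it. By~\eqref{eq:step}, a step preserves the first inequality for $x\le c$ and the second for $x\ge c+2$. By lemma~\ref{lem:fit},
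\[
\alpha'(c+1)=\min\{\alpha(c+1),F(c)+\nu\},\qquad \beta'(c+1)=\min\{F(c+1),\beta(c)+\nu\},
\]
where $\alpha(c+1)\ge F(c+1)$ and, by induction, $\beta(c)>F(c)$. Therefore $\alpha'(c+1)<\beta'(c+1)$ exactly when $F(c)+\nu<F(c+1)$, that is, when $c'=c+1$.

For a fan, store the instant and the point of its birth. Any of its particles is then obtained by one trace. For a boundary, store the instant of its creation, together with the endpoints of both cells and the values of $F$ there. A particle of $\alpha$ or $\beta$ is obtained by tracing a particle of the fan up to that instant, restricting, and tracing again. Each of these arcs can thus be evaluated at a given point by binary search on the label. By~\eqref{eq:cross}, a binary search in $I$ finds $c$. A binary search over the boundaries finds the cell of $x$, and its fan gives $F(x)$.
\end{proof}

It remains to keep the list of cells up to date.

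\begin{lemma}\label{lem:guard}
Guards have the following properties.
\begin{enumerate}
\item Additions do not change a margin. A step with slope $\nu$ and key $\kappa$ decreases it by
\begin{equation}\label{eq:loss}
\ell(\kappa)=\begin{cases}\max\{\theta-\nu,0\}&\kappa>s\\ \max\{\nu-\theta,0\}&\kappa\le s.\end{cases}
\end{equation}
\item If the probe is in its cell, the integers $\theta$ with $\sigma(\theta)\ge0$ form an interval which meets $[-2W,2W]$.
\item If a probe leaves its cell in a step, and in particular if the cell vanishes, then after that step all guards for one of the boundaries of the cell have negative margin.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{First part}

In an addition, the changes of $\psi$, $\theta$ and $y$ cancel in~\eqref{eq:margin}. A step decreases $\min_z\{\psi(z)-\theta z\}$ by $\max\{\theta-\nu,0\}$. If the probe moves, $\theta x-y$ also increases by $\theta-\nu$. This gives~\eqref{eq:loss}.

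\underline{Second part}

The function $\sigma$ is concave, so the set is an interval. Lemma~\ref{lem:fit} and~\eqref{eq:cross} give $\psi(x)\ge y+\eta$. If $\psi(x)$ is finite, an integer subgradient $\theta\in[-W,W]$ of $\psi$ at $x$ has $\sigma(\theta)=\psi(x)-y-\eta\ge0$. Otherwise the domain of $\psi$ lies on one side of $x$, and one of $\theta=\pm2W$ has nonnegative margin.

\underline{Third part}

Taking $z=x'$ in~\eqref{eq:margin} gives $\sigma'\le\psi'(x')-y'-\eta$. Suppose that $x'<l'$. Then $x'=x=l$ and $l'=l+1$. Hence $F(l-1)$ is finite, a left neighbor exists, and its arc satisfies
\[
\psi'(l)\le\psi(l-1)+\nu=F(l-1)+\nu<F(l)=y'.
\]
Suppose instead that $x'>r'$. Then $x=r=r'$ and $x'=r+1$. Hence a right neighbor exists, and its arc satisfies
\[
\psi'(r+1)\le\psi(r+1)=F(r+1)\le F(r)+\nu=y'.
\]
In both cases $\sigma'<0$.
\end{proof}

Probes and guards are chosen as medians. The \emph{candidates for the probe} of a cell are the particles of its fan which lie in the cell and had a label in $[-3W,3W]$ at birth. The \emph{candidates for the guard} of a probe and a boundary are the guards with nonnegative margin whose value was in $[-3W,3W]$ when this pair was formed. Both sets are intervals. They are nonempty, by the choice of $W$ and lemma~\ref{lem:guard}. Since positions are monotone in the label, $\psi$ is convex and $\sigma$ is concave, their medians are found by binary searches with $\Ot(1)$ traces.

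\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} maintains the list of cells and boundaries correctly. It makes $\Ot(N)$ traces and $\Ot(N)$ calls to the monitor, and uses $\Ot(N)$ further time.
\end{lemma}

\begin{algo}\label{alg}
Start with the initial cell and execute section C. Then process the operations in order.

{\it SECTION A -- $\Add(p,q,a,b)$}
\begin{enumerate}
\item Find the cells containing $p-1,p,q,q+1$, their endpoints and those of their neighbors. Replace these cells by their children, and delete the boundaries which end, with their guards.
\item Record the addition, and add $a$ in the monitor for the cells inside $[p,q]$.
\item Create the new boundaries and execute section C.
\end{enumerate}

{\it SECTION B -- $\Comp(\nu,u)$}

Repeat the following until all $u$ steps are done.
\begin{enumerate}
\item Let the monitor run the remaining steps.
\item For each cell with a reported guard, and for its neighbors, find the endpoints before the last step by lemma~\ref{lem:bd}, and after it by~\eqref{eq:cell}.
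\item Among the cells with a reported guard, remove those which have vanished, and discard the probes which have left their cells. Create the new boundaries.
\item Delete the guards which have expired, or whose probe or boundary no longer exists. Execute section C.
\end{enumerate}

{\it SECTION C -- REPAIR}
\begin{enumerate}
\item Give each cell without a probe the median candidate.
\item Give each pair of a probe and a boundary of its cell which has no guard the median candidate, and insert it in the monitor.
\end{enumerate}
\end{algo}

\begin{proof}
After section C every probe is in its cell and every margin is nonnegative. By the third part of lemma~\ref{lem:guard}, a cell can lose its probe or vanish only in a step in which one of its guards is reported. Hence the list is always correct.

There are $O(N)$ cells in total. Each addition and each vanishing cell creates $O(1)$ boundaries, so there are $O(N)$ boundaries too. Let $\Lambda=\log(MW)$.

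Fix a cell. By lemma~\ref{lem:fit}, its interval of probe candidates never gains an element. A probe is replaced only after it has left this interval, of which it was the median. The interval has then lost at least half of its elements. So the cell has $O(\Lambda)$ probes. Each new probe or boundary forms at most two pairs, and thus there are $O(N\Lambda)$ pairs.

Fix a pair. By the first part of lemma~\ref{lem:guard}, its interval of guard candidates never gains an element. The same halving argument shows that the pair has $O(\Lambda)$ guards. So there are $O(N\Lambda^2)$ guards in total.

Each run of the monitor either completes an operation or reports a guard, which is then deleted. All other work amounts to $\Ot(1)$ traces, calls and list operations for each operation or guard.
\end{proof}

The next two lemmas implement the primitives. Both use a master list of all cells ever created, in which children are inserted, in order, immediately after their parent. Each addition inserts one marker just before the cell $\{p\}$ and one just after the cell $\{q\}$. A cell or one of its ancestors has received an addition, made before the end of that cell, exactly when the cell lies between the two markers. With a balanced tree, two entries are compared in time $O(\log N)$.

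\begin{lemma}\label{lem:sqrt}
For any sequence of operations, a trace can be made in time $\Ot(\sqrt N)$, and algorithm~\ref{alg} can be executed in time $\Ot(N^{3/2})$.
\end{lemma}

\begin{proof}
Let $R=\lceil\sqrt N\rceil$. The first part of the proof concerns traces, the second the monitor.

\underline{First part}

Divide the operations into blocks of $R$. The markers of a completed block cut the master list into $O(R)$ gaps, and the additions of the block act in the same way for all cells in a gap. Fix a gap. Define the reduced key of a step as its key minus the slopes added earlier in the block, and its price as its slope plus the slopes added later in the block. By~\eqref{eq:part}, a particle $(x,y,s)$ entering the block moves exactly at the steps with reduced key at most $s$. Its position increases by the number of these steps. Its value increases by their total price plus $x\sum a+\sum b$, and its label by $\sum a$.

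The steps of one $\Comp$ have the same price and consecutive reduced keys, and these ranges of keys are disjoint. After sorting them and computing prefix sums, a particle crosses the block in time $\Ot(1)$. The tables cost $\Ot(R^2)$ per block and $\Ot(NR)$ in total. A trace crosses $O(R)$ whole blocks and handles $O(R)$ whole or partial operations directly.

\underline{Second part}

Keep the guards in contiguous groups of at most $2R$, halving a group when it becomes too large. There are $\Ot(N)$ insertions, hence $\Ot(R)$ groups. Each group stores the exact data of its guards at its last \emph{rebuild}. It also stores an offset, equal to the slope added since then, and a log of the ranges of steps run since then. Each range is logged with its keys reduced by the current offset.

For a guard $c$, let $\rho_c$ be the largest power of two not exceeding $\sigma_c+1$ at the last rebuild. The group stores the function
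\[
\pi(\kappa)=\sum_c\ell_c(\kappa)/\rho_c
\]
and the sum $\Pi$ of $\pi$ over the logged keys. By~\eqref{eq:loss}, $\ell_c(\kappa)$ equals $\theta-\lfloor\kappa\rfloor$ for $s<\kappa<\theta$, equals $\lfloor\kappa\rfloor-\theta$ for $\theta<\kappa\le s$, and is zero at other keys. This has two consequences.
\begin{itemize}
\item One has $\pi(\kappa)=\pi_0(\kappa)+\pi_1(\kappa)\lfloor\kappa\rfloor$, with piecewise constant $\pi_0,\pi_1$ having $O(R)$ pieces. With prefix sums, $\pi$ is summed over a range of steps of one slope in time $\Ot(1)$.
\item After sorting a log of $e$ ranges and computing prefix sums, the total loss of each guard is found in time $\Ot(1)$. So a rebuild, which updates all guards, recomputes $\pi$ and empties the log, takes time $\Ot(R+e)$.
\end{itemize}
An insertion or deletion rebuilds its group. A range addition rebuilds at most two groups and changes the offsets of those in between.

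A run proceeds in rounds. In each group, a binary search finds the first step at which $\Pi$ would reach $1$. All steps up to and including the earliest of these, or up to the end of the run, are logged in every group. The groups with $\Pi\ge1$ are rebuilt. If they contain expired guards, these are reported; otherwise the run continues. No expiry is missed: while $\Pi<1$, guard $c$ has lost an integer less than $\rho_c\le\sigma_c+1$.

To count the rebuilds caused by $\Pi\ge1$, use the potential $\sum\ln(\sigma+1)$ over the unexpired guards. It is nonnegative, and it increases only at insertions, by $\Ot(N)$ in total. A rebuild which finds an expired guard is charged to that guard. Otherwise, let $L_c\le\sigma_c$ be the loss of guard $c$ since the previous rebuild. The contribution of the group to the potential has decreased by
\[
\sum_c-\ln\Big(1-\frac{L_c}{\sigma_c+1}\Big)\ \ge\ \sum_c\frac{L_c}{2\rho_c}\ =\ \frac\Pi2\ \ge\ \frac12 .
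\]
Hence there are $\Ot(N)$ rebuilds and rounds. Each takes time $\Ot(R)$, once every log entry is charged to the round which wrote it. All numbers have $O(\log(NU))$ bits, because the $\rho_c$ are powers of two.
\end{proof}

\begin{lemma}\label{lem:K}
Suppose that all additions have $a\ge0$, and that all steps have slopes in a known set $\{\nu_1,\dots,\nu_K\}$. Then a trace can be made in time $\Ot(K)$, and algorithm~\ref{alg} can be executed in time $\Ot(NK)$.
\end{lemma}

\begin{proof}
Write a label as $s=\lfloor s\rfloor+j_s/M$. The number $j_s$ never changes, and $\lfloor s\rfloor$ never decreases. The particle moves at the $j$-th step, of slope $\nu_k$, exactly when
\begin{equation}\label{eq:move}
\nu_k\le\lfloor s\rfloor\ \text{ and }\ j\le j_s,\qquad\text{or}\qquad \nu_k<\lfloor s\rfloor\ \text{ and }\ j>j_s .
\end{equation}
For each $k$, this condition therefore holds during at most two intervals of instants. Let $C_k$ be the number of steps of slope $\nu_k$ made so far.

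\underline{First part}

For each completed dyadic interval of operations, and each gap between its markers, store the sums of $a$, of $b$, and of $aC_k$ for $k=1,\dots,K$, over the additions received. Here $C_k$ is taken at the instant of the addition. This takes time $\Ot(NK)$ in total. Any one of these sums, for any cell and any interval of operations, is then available in time $\Ot(1)$.

In a trace, the intervals where~\eqref{eq:move} holds are found for each $k$ by binary search on $\sum a$. Suppose that $C_k$ goes from $u_1$ to $u_2$ in one of them. Its steps contribute $u_2-u_1$ to the final position, and
\[
\nu_k(u_2-u_1)+\sum a\,\min\{\max\{C_k-u_1,0\},\,u_2-u_1\}
\]
to the final value, where the sum is over the additions in the trace. This expression is a combination of $O(1)$ of the available sums. It remains to add $x\sum a+\sum b$ to the value, $x$ being the initial position, and $\sum a$ to the label. The time is $\Ot(K)$.

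\underline{Second part}

For each guard and each $k$, let $\lambda_k$ be the loss~\eqref{eq:loss} which the next step would cause if its slope were $\nu_k$, rounded up to a power of two unless it is zero. Condition~\eqref{eq:move} changes at most three times. Between these changes the loss is monotone, because $\theta$ never decreases. So $\lambda_k$ changes $\Ot(1)$ times during the life of the guard.

To detect these changes, store for each guard and each $k$ the least further addition of slope which would change~\eqref{eq:move} or $\lambda_k$. These numbers are kept, in the order of the guards, in a balanced tree supporting range addition and minimum queries. A similar tree holds $s$ and $\theta$. After an addition, the entries which have become nonpositive are recomputed. The numbers $j_s$ are kept in a heap, and all $K$ entries of a guard are recomputed after its step $j_s$. The total time is $\Ot(K)$ per guard, plus $\Ot(1)$ per addition.

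The life of a guard is divided into phases, as in~\cite{CMY}. At the start of a phase its exact margin $\sigma$ is computed with $\Ot(1)$ traces, and the guard is reported if $\sigma<0$. Otherwise $K$ meters and an account are set to zero. Each step of slope $\nu_k$ adds $\lambda_k$ to meter $k$. When a meter reaches $(\sigma+1)/(2K)$, it is emptied into the account. The phase ends when the account reaches $(\sigma+1)/2$.

After any step which does not end the phase, the account and the meters total less than $\sigma+1$, so the guard has not expired. A phase contains at most $K$ transfers to the account. At its end the true loss is at least $(\sigma+1)/4$, so a guard has $\Ot(1)$ phases.

Between changes and transfers, meter $k$ is an affine function of $C_k$. The value of $C_k$ at its next transfer is kept in a heap associated with $k$. A run of slope $\nu_k$ jumps directly to the next transfer, the next step $j_s$, or its own end. The total time is $\Ot(K)$ per guard, plus $\Ot(1)$ per run. Lemma~\ref{lem:alg} completes the proof.
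\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

Let $F(0)=0$, $F(1)=3$, $F(2)=4$, with three singleton cells and new boundaries. The probe of the middle cell is at $(1,3)$. A left guard $\theta$ has margin $\theta-3$, so it must satisfy $\theta\ge3$. A right guard has margin $-\theta$, so it must satisfy $\theta\le0$. A step of slope $2$ produces the values $0,2,4,6$, and the middle cell vanishes. If the probe stays, the left margin falls by $\theta-2$, to $-1$. If it moves, the right margin falls by $2-\theta$, to $-2$. The disappearance is reported whatever the label and the guards are.

\subsection{Example 2}

This example shows that explicit costs-to-go are large even when $K=1$ and all $f_i$ are continuous and nondecreasing. There are $m+1$ jobs. The first $m$ have $f_i(t)=t$, and each can be shortened by one unit at cost $\nu=m+1$. The last has a fixed duration. The slope of its cost alternates $m$ times between $0$ and $2\nu$, on stretches of length $2m+2$. Thus $N=\Theta(m)$.

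Up to a translation, each of the first $m$ jobs adds $1$ to all increments of the cost-to-go and then applies one step. By~\eqref{eq:step},
\[
\Delta F'(x)=\min\{\Delta F(x),\nu\}+\max\{\Delta F(x-1)-\nu,0\}.
\]
By induction, after $j\le m$ such jobs the consecutive increments around each of the $m$ original convex corners are
\[
\dots,\ j,\ j,\quad \nu,\ \nu+1,\ \dots,\ \nu+j-1,\quad 2\nu+j,\ 2\nu+j,\ \dots
\]
So this cost-to-go has $\Omega(mj)$ pieces. Hence $J_0$ has $\Omega(N^2)$ pieces, and all stages together have $\Omega(N^3)$.

\section{Application to single machine scheduling}\label{sec:app}

\begin{theorem}\label{th:main}
Consider the problem of definition~\ref{def:problem}. Let $T=\min\{K,\sqrt N\}$ if every piece of every $f_i$ has nonnegative slope (jumps of either sign are allowed), and let $T=\sqrt N$ otherwise. A deterministic algorithm builds, in time and space $\Ot(NT)$, a data structure with the following property. Given $1\le i\le n$ and an integer $t$ with $|t|\le(n+1)U$, it returns in time $\Ot(T)$ the cost-to-go $J_{i-1}(t)$ and an optimal duration for job $i$ started at $t$. In particular, an optimal schedule for any integer start time with $|t_0|\le U$ is found in time $\Ot(NT)$.
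\end{theorem}

\begin{proof}
Restrict $J_n$ to $[-H,H]$, where $H=(2n+1)U$. This excludes no schedule starting from an admissible query. The restricted function is obtained from a single point by $\Comp(0,2H)$.

Let $P_i=\sum_{k>i}pt_k^+$ and $F_i(x)=J_i(x-P_i)$. With $z=pt_i^+-pt_i$, recursion~\eqref{eq:dp} becomes
\[
F_{i-1}(x)=\min_z\{G_i(x-z)+g_i(pt_i^+-z)-g_i(pt_i^+)\},
\]
\[
G_i(x)=F_i(x)+f_i(x-P_i)+g_i(pt_i^+).
\]
One obtains $G_i$ from $F_i$ by one $\Add$ for each piece of $f_i$ which meets the domain. Since $g_i$ is convex, one obtains $F_{i-1}$ from $G_i$ by one $\Comp$ for each maximal range on which $z\mapsto g_i(pt_i^+-z)$ has constant increments. This gives $O(N)$ operations, with parameters polynomial in $N$ and $U$ and with at most $K+1$ step slopes. Execute algorithm~\ref{alg} as in lemma~\ref{lem:sqrt} or lemma~\ref{lem:K}, whichever gives the stated $T$. Keep the list of cells and boundaries in a balanced tree with path copying, so that all its past versions remain available.

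For a query let $x=t+P_{i-1}$. Lemma~\ref{lem:bd}, applied at the instant when $F=F_{i-1}$, gives the value $F_{i-1}(x)$, the cell $D$ containing $x$, and a particle of its fan located at $x$. Steps create no cells, so $D$ already existed at the instant when $F=G_i$. Let $x-z$ be the position of the same particle at that instant; it is found by one trace from the birth of the fan.

By lemma~\ref{lem:fit} the particle was in $D$ then, so its value was $G_i(x-z)$. Consequently $F_{i-1}(x)-G_i(x-z)$ is the sum of the slopes of $z$ of the steps of job $i$. It is at least the sum of the $z$ smallest ones, which is $g_i(pt_i^+-z)-g_i(pt_i^+)$. Hence $z$ attains the minimum, and $pt_i^+-z$ is an optimal duration. A query uses $\Ot(1)$ traces, and $n$ queries give a schedule.
\end{proof}

The logarithmic factors have not been optimized. They depend on $U$, so the bounds are not strongly polynomial.

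\section{Application to single machine scheduling -- Lower bound}\label{sec:low}

\begin{theorem}\label{th:lower}
Let a tripartite graph with parts of sizes $k$, $k$ and $m\ge k$ be given. With $O(mk)$ arithmetic operations one can construct an instance of definition~\ref{def:problem}, a start time and a threshold, such that the optimal cost is below the threshold if and only if the graph contains a triangle. The instance has $N=\Theta(mk)$, $K\le2k$, $U=N^{O(1)}$, linear functions $g_i$, and continuous nondecreasing functions $f_i$.

Consequently, let $0<\gamma\le1/2$ and $\varepsilon>0$. If the optimal cost of such instances with $K\le N^\gamma$ can be found in time $O(N^{1+\gamma-\varepsilon})$, then this reduction detects triangles in graphs with $v$ vertices in time $O(v^{3-\delta})$, for some $\delta>0$.
\end{theorem}

\begin{proof}
The first part constructs jobs whose cost-to-go counts common neighbors. The second adds a job which selects an edge, and the third derives the consequence.

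\underline{First part}

Denote the vertices of the three parts by $r,c\in\{1,\dots,k\}$ and $p\in\{1,\dots,m\}$. Let $A_{rc},B_{pr}\in\{0,1\}$ indicate the edges $rc$ and $pr$, and set $A_{r0}=0$. A job with \emph{range} $u$ and \emph{unit cost} $\nu$ has duration $u+1-z$ at cost $\nu z$, where $0\le z\le u$. Completion costs are written as functions of $y$, the completion time minus the maximal durations of the jobs executed so far. Thus compressing a job by $z$ decreases $y$ by $z$.

There are $k$ blocks of $k$ jobs, executed in the order $r=k,k-1,\dots,1$. Job $j$ of block $r$ has unit cost $2(r+j)$ and range
\[
u_{rj}=2+A_{rj}-A_{r,j-1}\in\{1,2,3\}.
\]
Only the last job of block $r$ has a completion cost, denoted by $\phi_r(y)$. Let $L=3k^2$. Number the pairs $(p,c)$ lexicographically as $h=1,\dots,mk$, and give pair $h$ the slot $[(h-1)L,hL]$. The function $\phi_r$ is continuous, zero for $y\le0$, and constant beyond the last slot. In the slot of $(p,c)$ its slope is
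\[
2(c+1)+B_{p1}\ \text{ if }r=1,\qquad 2+B_{pr}-B_{p,r-1}\ \text{ if }r>1 .
\]
These slopes are positive. The function $\phi_1$ has $O(mk)$ pieces, and each of the others has $O(m)$.

Let $V(y)\ge0$ be the optimal cost of the blocks from state $y$. The ranges total at most $L$. So, starting from $y=hL$, the state stays in slot $h$, where all costs are linear. One unit of compression in block $r$ then saves the sum of the slopes of $\phi_1,\dots,\phi_r$, which is $2(r+c)+B_{pr}$. The net gain for job $j$ of that block is $2(c-j)+B_{pr}$ per unit, and it is nonnegative exactly when $j\le c$. Since $\sum_{j\le c}u_{rj}=2c+A_{rc}$,
\begin{equation}\label{eq:count}
V(hL)=E_h-\sum_rB_{pr}A_{rc},
\end{equation}
where
\[
E_h=\sum_r\phi_r(hL)-2\sum_{j\le c}(c-j)\sum_ru_{rj}-2c\sum_rB_{pr}.
\]
All $E_h$ are computed with $O(mk)$ operations. Indeed, the first term increases by $(2(k+c)+B_{pk})L$ across slot $h$, the second depends only on $c$, and the third needs only the row sums of $B$. By~\eqref{eq:count}, $E_h\ge0$.

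\underline{Second part}

Set $e(hL)=-E_h$ if the pair $h=(p,c)$ is an edge, and $e(y)=0$ at all other integers. Interpolate linearly between consecutive integers. Let $\nu_0=1+\max_hE_h$ and $Y=mkL$. Before the blocks, place a job with range $Y$, unit cost $\nu_0$, and completion cost $\nu_0\max\{y,0\}+e(y)$. This cost is continuous and nondecreasing, and it has $O(mk)$ pieces. There are now at most $2k$ distinct unit costs. For the start time $t_0=Y$, the optimal cost is
\[
\nu_0Y+\min_{0\le y\le Y}\{e(y)+V(y)\}.
\]
By~\eqref{eq:count} and $V\ge0$, it is less than $\nu_0Y$ exactly when the endpoints of some edge $pc$ have a common neighbor $r$.

\underline{Third part}

Given a graph with $v$ vertices, take three copies of its vertex set. Let $m=v$ and $k=\Theta(v^{\gamma/(1-\gamma)})$, with a constant small enough that $k\le v$ and $2k\le N^\gamma$. Divide the first two copies into sets of size $k$, padding with isolated vertices. This gives $O(v^2/k^2)$ instances, each with $N=\Theta(vk)$ and $N^\gamma=\Theta(k)$. They are constructed in time $\Ot(v^3/k)$ and solved in time $O((v^2/k^2)\,vk^2N^{-\varepsilon})=O(v^{3-\varepsilon})$.
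\end{proof}

A combinatorial algorithm for triangle detection in time $O(v^{3-\delta})$ yields a combinatorial algorithm for Boolean matrix multiplication in time $O(v^{3-\delta'})$, for some $\delta'>0$~\cite{VW}. The combinatorial Boolean matrix multiplication hypothesis states that none exists. As usual, ``combinatorial'' is an informal term which excludes the algebraic methods of fast matrix multiplication. Under this hypothesis, the exponent in theorem~\ref{th:main} is optimal among such algorithms for every $K=N^\gamma$ with $0<\gamma\le1/2$, and hence also in the general case.

\end{document}
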